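\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rh}{\hat\rho}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\argmin}{\mathrm{argmin}}
\newcommand{\tx}{\tilde x}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hr}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}

\begin{document}

\title{The Complexity of Composite Optimization Problems\\ under an Arbitrary Modulus of Nonconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the cost of finding a $\rh$-approximate stationary point of $f+h$ grows as $f$ departs from convexity. Let $M$ be the Lipschitz constant of $\nabla f$, $m$ the lower curvature of $f$, $D$ the diameter of the domain of $h$, and $\Gamma$ the largest amount by which a linearization of $f$ exceeds $f$. We show that the minimax iteration complexity is
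\[
\Theta\Big(\sqrt{MD/\rh}+\sqrt{Mm}\;\Gamma/\rh^2\Big).
\]
Thus the initial optimality gap, or the quantity $mD^2$, in the known nonconvex bounds can be replaced by $\Gamma$, which may be arbitrarily smaller. More generally, for every prescribed bound on the violation of convexity as a function of distance, we give a formula for the minimax complexity, up to logarithmic factors in the bound and in the tolerance. One deterministic FISTA-type algorithm, SCALE-FISTA, attains all these bounds without knowing any problem parameter. An iteration uses one resolvent evaluation and at most one line search of logarithmic length. The lower bounds hold for randomized algorithms with exact line searches.

\vspace{10pt}

\noindent{\bf Keywords.} Composite optimization problem; Accelerated gradient method; Modulus of nonconvexity; Iteration complexity; Lower bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

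FISTA \cite{BT} was designed for convex composite problems, and several of its relatives also find approximate stationary points of nonconvex ones \cite{GL,LMS,Sim}. Among them, Sim's VAR-FISTA \cite{Sim} watches for violations of the inequality ``linearization $\le$ function''. It needs $\cO(\rh^{-2/3})$ iterations on convex problems and $\cO(\rh^{-2})$ otherwise, and it is not told which case it faces.

Both ends of this dichotomy are now well understood. In the notation of the abstract, with $\Delta$ the initial optimality gap, the convex complexity is of order $\sqrt{MD/\rh}$. The best nonconvex bounds have leading term $\sqrt{Mm}\,\Delta/\rh^2$ \cite{KMM} or $\sqrt{Mm}\,mD^2/\rh^2$ \cite{LM}; see \cite{ZG} for a lower bound of the first form. Kong \cite{Kong} obtained the convex and nonconvex rates with one parameter-free method, up to logarithms. Lan, Ouyang and Zhang \cite{LOZ} gave parameter-free methods without the logarithms.

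These bounds say little about the problems in between. One small ripple in a convex function can make $m$ as large as $M$, and the bounds then treat the function as if it were nonconvex everywhere. In this paper we ask what the violations monitored in \cite{Sim} actually cost. Let $\omega(r)$ bound the violation between points at distance at most $r$, so that $\omega=0$ is convexity and $\omega(r)=mr^2/2$ is the usual lower curvature assumption. We give two answers.

First, if no violation exceeds $\Gamma$, then
\[
\cO\left(\min\left\{\sqrt{\frac{MD}{\rh}},\frac{\sqrt{M\Delta}}{\rh}\right\}+\frac{\sqrt{Mm}\,\min\{\Gamma,\Delta\}}{\rh^2}\right)
\]
iterations suffice, apart from an additive logarithm for estimating $M$ (Theorem \ref{thm:upper}). Since one can always take $\Gamma\le mD^2/2$, this contains the three bounds above. As a function of $(M,m,\Gamma,D,\rh)$ it is optimal up to a universal constant (Theorem \ref{thm:main}(a)).

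Second, we characterize the complexity for every $\omega$, up to logarithmic factors (Theorem \ref{thm:main}(b)). It is the convex complexity plus the cost of the worst unbroken interval of distances on which $\omega(r)\ge\rh\,r$. To our knowledge, neither result was known outside the convex and lower curvature classes, even without a composite term.

We use several earlier ideas. Functions with a general modulus of this kind are classical in variational analysis \cite{CS}. Standard accelerated methods accumulate additive violations of convexity \cite{DGN}. We avoid this by inserting the line search of \cite{NGGD,HSS} into the scheme of \cite{AT}; see \cite{MR} for a different treatment of constraints in such methods. Our sequence of regularized subproblems is modelled on \cite{AZ,LOZ}, but its main penalty is a norm, as in Ekeland's principle \cite{Ek}. For the lower bound, we take chains of coordinates from \cite{CDHS}, flattened quadratics and random rotations from \cite{WS}, a smoothed indicator from \cite{ACD}, and a way of linking blocks through a Euclidean norm from \cite{Kor}.

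\section{A Composite Optimization Problem and Its Modulus of Nonconvexity}\label{sec:problem}

The problem of interest is
\begin{equation}\label{CNO}
\min_{u\in\R^n}\ \phi(u):=f(u)+h(u).
\end{equation}
Here $h$ is proper, lower semi-continuous and convex, and $\dom h$ is closed with diameter at most $D$. The function $f$ is differentiable near $\dom h$, and $\nabla f$ is $M$-Lipschitz on $\dom h$. A pair $(\hat y,\hat v)$ is a \emph{$\rh$-approximate solution} if
\[
\hat v\in\nabla f(\hat y)+\partial h(\hat y),\qquad \|\hat v\|\le\rh .
\]
We assume $0<\rh\le MD$ and put $\Lambda:=\log(2+MD/\rh)$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Constants hidden in $\cO$ and $\Theta$ are universal too.

With $\ell_f(u;x):=f(x)+\langle\nabla f(x),u-x\rangle$, the \emph{modulus of nonconvexity} of $f$ is
\[
\omega_f(r):=\sup\{\ell_f(u;x)-f(u)\ ;\ x,u\in\dom h,\ \|u-x\|\le r\},\qquad 0\le r\le D.
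\]
We say that $f$ has lower curvature at most $m$ and violation at most $\Gamma$ if
\begin{equation}\label{mGamma}
\omega_f(r)\le\min\{mr^2/2,\ \Gamma\},\qquad 0\le r\le D.
\end{equation}
For example, on the unit ball let $f(u)=u_1^2/2+2s^2\cos(u_1/s)+g(u_2,\dots,u_n)$, with $g$ convex and $\nabla g$ $1$-Lipschitz. The smallest possible $m$ is $1$ for every $s>0$. However, the cosine term is $2s$-Lipschitz, so we may take $\Gamma=\max_t(4st-t^2/2)=8s^2$. For $s\le\rh^{3/4}$, Theorem \ref{thm:upper} gives $\cO(\rh^{-1/2})$ iterations, whereas the earlier bounds give $\cO(\rh^{-2})$.

A \emph{modulus} is a non-decreasing function $\omega:[0,D]\to[0,\infty)$ such that $\omega(r)/r^2$ is non-increasing and at most $M/2$. Every modulus is continuous. These conditions lose only a constant factor. Indeed, cutting a segment into $k$ equal parts shows that $\omega_f(kr)\le k^2\omega_f(r)$, so $\sup_{r\le s\le D}\omega_f(s)r^2/s^2$ is a modulus between $\omega_f(r)$ and $4\omega_f(r)$.

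For $\tau>0$, an interval $[r,R]$ with $0<r\le R\le D$ is a \emph{$\tau$-band} of $\omega$ if $\omega(t)\ge\tau t$ for all $t\in[r,R]$. Necessarily $r\ge2\tau/M$. Define
\begin{equation}\label{def:N}
\cN_\omega(\tau):=\sqrt{\frac{MD}{\tau}}+\sup\left\{\frac{\omega(R)}{\tau r}\sqrt{\frac{Mr}{\tau}}\ ;\ [r,R]\mbox{ is a $\tau$-band}\right\},
\end{equation}
where an empty supremum is $0$. This is a non-increasing function of $\tau$. The second term describes a descent of total height $\omega(R)$, made in steps of height $\tau r$, each of which costs as much as a convex problem of diameter $r$.

To cover line searches, we let one \emph{oracle call} specify a segment in $\dom h$, possibly a single point, and return $f$ and $\nabla f$ on the whole segment. The function $h$ is known, and all other computation is free. Let $\cC_\omega(\rh)$ be the least $k$ for which some randomized algorithm has the following property. On every instance of (\ref{CNO}) with $\omega_f\le\omega$, in every dimension, with probability greater than $1/2$, one of its first $k$ segments contains the point $\hat y$ of a $\rh$-approximate solution.

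\section{A FISTA-Type Algorithm on Problem (\ref{CNO})}\label{sec:alg}

The algorithm keeps an estimate $L$ of $M$. We write
\[
\eps:=\frac{\rh^2}{L},\qquad \xi_j:=\frac{L}{64^j},\qquad G_\theta(x,u):=\phi(x)-\phi(u)-\theta\|u-x\|.
\]
The quantity $G_\theta(x,u)$ is the decrease of $\phi$ in excess of the slope $\theta\ge0$. To \emph{test} a pair $(x,y)$ means to check that
\begin{equation}\label{test}
f(y)\le\ell_f(y;x)+\frac L2\|y-x\|^2,\qquad \|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|.
\end{equation}

\hr
\centerline{\bf SCALE-FISTA}
\hr
{\bf Initialization}: Choose $x_0\in\dom h$, $L_0>0$ and $\rh>0$. Set $L=L_0$ and $J=0$.

{\bf Main loop}:
\begin{itemize}
\item[1.] Run PASS$(J,\rh/16,0)$.
\item[2.] Run PASS$(J,w,w)$ with $w=\rh/(8J+16)$.
\item[3.] Increase $J$ by one and go to step 1.
\end{itemize}
{\bf Restart}: As soon as a test fails, double $L$, set $J=0$ and go to step 1.

{\bf Termination}: As soon as (\ref{pg}) gives $\|v\|\le\rh$, output $(\hat y,\hat v)=(y^+,v)$.
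\hr

There are three subroutines.

\hr
{\bf PASS}$(J,w,\sigma)$: Let $e_j:=2^{-14}w^2/\xi_j$ for $j\ge0$.
\begin{itemize}
\item[P1.] Set $x={\rm SWEEP}(x_0,0,w,J)$, $\theta=w$, $j=J$ and $W=0$.
\item[P2.] Set $y={\rm SWEEP}(x,\theta,w,j)$. Then do the following $64$ times: compute
\begin{equation}\label{pg}
\begin{aligned}
y^+&=\argmin_u\Big\{\ell_f(u;y)+h(u)+\frac L2\|u-y\|^2\Big\},\\
v&=L(y-y^+)+\nabla f(y^+)-\nabla f(y),
\end{aligned}
\end{equation}
test $(y,y^+)$, and set $y\leftarrow y^+$.
\item[P3.] If $G_\theta(x,y)\ge e_j$, set $x\leftarrow y$ and $W\leftarrow W+8^j$. Otherwise set $j\leftarrow j-1$ and $\theta\leftarrow\theta+\sigma$.
\item[P4.] If $W>8^J$, return. Otherwise go to P2.
\end{itemize}
\hr
{\bf SWEEP}$(x,\theta,w,j)$: Set $x^{(j)}=x$. For $i=j,j-1,\dots,0$, compute
\[
x^{(i-1)}={\rm ACG}(x^{(i)},\theta_i,i),\qquad\mbox{where }\theta_i:=\theta+w(1-2^{i-j-1}).
\]
Return $x^{(-1)}$.
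\hr
{\bf ACG}$(x,\theta,i)$: Let
\[
g(u):=f(u)+\theta\sqrt{\|u-x\|^2+\rh^2/L^2}+\frac{\xi_i}{2}\|u-x\|^2,
\]
and set $y_0=z_0=x$, $\bar h_0=h(x)$. For $k=1,\dots,8^i$, with $\alpha_k:=2/(k+1)$:
\begin{itemize}
\item[$k1$.] For $\varphi(t):=g((1-t)y_{k-1}+tz_{k-1})+(1-t)\bar h_{k-1}+th(z_{k-1})$, find $t\in[0,1]$ with
\begin{equation}\label{ls}
\frac{k-1}{2}\,[\varphi(t)-\varphi(0)]-(1-t)\varphi'(t)\le\eps .
\end{equation}
\item[$k2$.] Compute
\begin{align*}
\tx_k&=(1-t)y_{k-1}+tz_{k-1},\\
z_k&=\argmin_u\Big\{\ell_g(u;\tx_k)+h(u)+\frac{3L}{k}\|u-z_{k-1}\|^2\Big\},\\
y_k&=\tx_k+\alpha_k(z_k-z_{k-1}),\\
\bar h_k&=(1-t)\bar h_{k-1}+th(z_{k-1})+\alpha_k[h(z_k)-h(z_{k-1})],
\end{align*}
and test $(\tx_k,y_k)$.
\end{itemize}
Return whichever of $x$ and $y_{8^i}$ has the smaller value of $\phi(\cdot)+\theta\|\cdot-x\|+\frac{\xi_i}2\|\cdot-x\|^2$.
\hr

An \emph{iteration} is one execution of steps $k1$--$k2$ or of (\ref{pg}). It needs one resolvent evaluation and at most two oracle calls. The optimality condition in (\ref{pg}) gives $v\in\nabla f(y^+)+\partial h(y^+)$, so the output is a $\rh$-approximate solution. We assume $L_0\le M$, which can be arranged by enlarging $M$. Tests cannot fail when $L\ge M$, so $L<2M$ throughout.

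Step $k1$ needs $f$ and $\nabla f$ at only $\cO(\Lambda)$ points. First try $t=\alpha_k$, which satisfies (\ref{ls}) whenever $f$ is convex. Next, if $\varphi(1)\le\varphi(0)$, take $t=1$. Otherwise bisect $[0,1]$, keeping an interval $[t_-,t_+]$ with $\varphi(t_-)\le\varphi(0)<\varphi(t_+)$, until $t_-$ satisfies (\ref{ls}). The derivative $\varphi'$ is positive somewhere in this interval and is $5MD^2$-Lipschitz. Hence the bisection has stopped once $t_+-t_-\le\eps/(5MD^2)$.

We call one execution of P2--P3 a \emph{round at level $j$}, and $G_\theta(x,y)$ its \emph{gain}. The round \emph{succeeds} if its gain is at least $e_j$, and \emph{fails} otherwise. Lemma \ref{lem:round} shows that $j$ never becomes negative. Therefore $\theta+w\le\rh/8$ in every round of both passes.

\section{Iteration Complexity Results for SCALE-FISTA}\label{sec:upper}

Until the proof of Theorem \ref{thm:upper}, we fix $L$ and consider only computations made before termination or the next restart. Let $\Delta:=\phi(x_0)-\min\phi$ and
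\[
\delta_j:=\sup_{0\le r\le D}\Big\{\omega_f(r)-\frac{\xi_j}{2}r^2\Big\}.
\]
The sequence $\{\delta_j\}$ is non-negative and non-decreasing. Under (\ref{mGamma}) we have $\delta_j\le\Gamma$, and $\delta_j=0$ if $\xi_j\ge m$. We often use that $G_\theta$ is non-increasing in $\theta$ and that
\begin{equation}\label{super}
G_\theta(x,u)\ge G_\theta(x,y)+G_\theta(y,u).
\end{equation}

The first lemma says that ACG pays for the violation of convexity once, however many iterations it takes. It is proved in the appendix.

\begin{lemma}\label{lem:acg}
Let $x\in\dom h$ and $0\le\theta\le\rh$. All points generated by ${\rm ACG}(x,\theta,i)$ lie in $\dom h$, and its output $y$ satisfies
\begin{align}
G_\theta(x,y)&\ge\frac{\xi_i}{2}\|y-x\|^2,\label{acg1}\\
G_\theta(x,y)&\ge G_\theta(x,u)-7\xi_i\|u-x\|^2-\delta_i-2\eps\qquad\forall\,u\in\dom h.\label{acg2}
\end{align}
\end{lemma}

The next lemma is the core of the analysis. If a small amount of steep descent is still possible after a sweep, then the total descent from the start of the sweep is large.

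\begin{lemma}\label{lem:sweep}
Let $x'={\rm SWEEP}(x,\theta,w,j)$, where $\theta\ge0$, $w>0$ and $\theta+w\le\rh$. Then $G_\theta(x,x')\ge0$. Moreover, if $u\in\dom h$ and $G_{\theta+w}(x',u)\ge2\delta_j+4\eps$, then
\[
G_\theta(x,u)\ \ge\ \frac w2\|u-x\|\ \ge\ e_j .
\]
\end{lemma}

\begin{proof}
The first claim follows from (\ref{acg1}) and (\ref{super}). For the second, note that $\theta_{j+1}=\theta$, and for $-1\le i\le j$ put
\[
w_i:=\theta_i-\theta_{i+1}=2^{i-j-1}w,\qquad b_i:=\frac{w_i^2}{\xi_i},\qquad r_i:=\|u-x^{(i)}\|,\qquad\gamma_i:=G_{\theta_{i+1}}(x^{(i)},u).
\]
Let $0\le i\le j$. By (\ref{super}),
\[
\gamma_{i-1}\le G_{\theta_i}(x^{(i)},u)-G_{\theta_i}(x^{(i)},x^{(i-1)}).
\]
Since $G_{\theta_i}(x^{(i)},u)=\gamma_i-w_ir_i$, inequalities (\ref{acg1}) and (\ref{acg2}) give, respectively,
\begin{equation}\label{rec}
\gamma_i\ge\gamma_{i-1}+w_ir_i,\qquad \gamma_{i-1}\le7\xi_ir_i^2+\delta_j+2\eps .
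\end{equation}
By the first inequality and the hypothesis, $\gamma_{i-1}\ge\gamma_{-1}\ge2\delta_j+4\eps$. The second then gives $\gamma_{i-1}\le14\xi_ir_i^2$. Hence
\[
\gamma_i\ge w_ir_i\ge\sqrt{b_i\gamma_{i-1}/14}.
\]
Now $b_i=256\,b_{i-1}$ and $\gamma_{-1}\ge4\eps\ge b_{-1}$. As $14\cdot256=3584$, induction shows that $\gamma_i\ge w_ir_i\ge b_i/3584$ for $0\le i\le j$. Take $i=j$, and use $w_j=w/2$ and $4\cdot3584\le2^{14}$.
\end{proof}

\begin{lemma}\label{lem:round}
In either pass, the following hold.
\begin{itemize}
\item[(a)] A step (\ref{pg}) of length $s$ decreases $\phi$ by at least $\rh s/8+Ls^2/4$. If the $64$ steps of a round lead from $x'$ to $y$, then $G_{\rh/8}(x',y)\ge4\eps$.
\item[(b)] Every completed round has gain at least $4\eps$. No round fails at level $0$, or at a level $j$ with $\delta_j=0$.
\item[(c)] The gains of the successful rounds add up to at most $\Delta$. If
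\begin{equation}\label{top}
e_J>\min\{wD/2,\ \Delta\},
\end{equation}
they add up to less than $2\delta_J+4\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (\ref{test}) and the strong convexity of the subproblem in (\ref{pg}), the decrease is at least $Ls^2/2$. Also $\rh<\|v\|\le2Ls$. So $Ls^2/4$ is at least $\rh s/8$ and at least $\eps/16$. Both claims follow, the second by (\ref{super}).

(b) The first claim follows from (a), Lemma \ref{lem:sweep} and (\ref{super}). It covers level $0$, since $e_0\le\eps$. If $\delta_j=0$, apply Lemma \ref{lem:sweep} with $u=y$.

(c) Let $\bar x$ be the point computed in P1, and let $u$ be the end point of the latest successful round. All rounds have $\theta\ge w$, so by (\ref{super}) the gains add up to at most $G_w(\bar x,u)$. This is at most $\Delta$ because $\phi(\bar x)\le\phi(x_0)$. If it were at least $2\delta_J+4\eps$, Lemma \ref{lem:sweep} would give $\Delta\ge G_0(x_0,u)\ge\frac w2\|u-x_0\|\ge e_J$, contrary to (\ref{top}).
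\end{proof}

In the second pass, the slope rises after each failure. As a result, a failure at a nearly convex level confines the rest of the pass to a small ball.

\begin{lemma}\label{lem:trap}
Suppose that $\sigma=w$ and that a round fails at a level $i$ with $\delta_i\le e_i$. Then the gains of all later successful rounds of the pass add up to at most $4e_i$.
\end{lemma}

\begin{proof}
Let the failed round start at $x$ with slope $\theta$, and put $\theta':=\theta+w/2$. Its first call to ACG has slope $\theta'$ and level $i$. If $x'$ is the output of this call, then $G_{\theta'}(x,x')<e_i$, since the remaining moves of the round have $G_\theta\ge0$. By (\ref{acg2}) this would bound $G_{\theta'}(x,u)$ with an extra term $2\eps$; the $64$ final steps contribute at least $4\eps$ to the gain, so in fact $G_{\theta'}(x,x')<e_i-4\eps$, and
\begin{equation}\label{cert}
G_{\theta'}(x,u)\le2e_i+7\xi_i\|u-x\|^2\qquad\forall\,u\in\dom h.
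\end{equation}
The later successful rounds form a path from $x$ whose moves are calls to ACG at levels below $i$ and steps (\ref{pg}). By (\ref{acg1}), Lemma \ref{lem:round}(a) and $i\ge1$, a move of length $s$ decreases $\phi$ by at least $(\theta'+w)s+14\xi_is^2$.

We claim that the length of this path never exceeds $4e_i/w$. Suppose that its current length is $S\le4e_i/w$ and that the next move has length $s$. Applying (\ref{cert}) to the new end point gives
\[
w(S+s)+14\xi_is^2\le2e_i+7\xi_i(S+s)^2\le2e_i+14\xi_iS^2+14\xi_is^2 .
\]
Since $14\xi_iS^2\le224\cdot2^{-14}e_i\le2e_i$, we get $w(S+s)\le4e_i$, proving the claim. By (\ref{super}) and (\ref{cert}), the gains add up to at most $2e_i+7\xi_i(4e_i/w)^2\le4e_i$.
\end{proof}

\begin{theorem}\label{thm:upper}
SCALE-FISTA terminates with a $\rh$-approximate solution of Problem (\ref{CNO}), and its number of iterations satisfies both of the following bounds.
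\begin{itemize}
\item[(a)] If (\ref{mGamma}) holds, it is
\[
\cO\left(\min\left\{\sqrt{\frac{MD}{\rh}},\frac{\sqrt{M\Delta}}{\rh}\right\}+\frac{\sqrt{Mm}\,\min\{\Gamma,\Delta\}}{\rh^2}+\log\frac{2M}{L_0}\right).
\]
\item[(b)] For every modulus $\omega\ge\omega_f$, it is
\[
\cO\left(\Lambda\,\cN_\omega\Big(\frac{\rh}{C\Lambda}\Big)+\Lambda^2\log\frac{2M}{L_0}\right).
\]
\end{itemize}
\end{theorem}

\begin{proof}
A round at level $j$ takes $\cO(8^j)$ iterations. A pass has at most one failure at each level, and $W\le2\cdot8^J$. So a pass takes $\cO(8^J)$ iterations. Suppose that, for the current $L$ and some $J$, one of the two passes always has $W\le8^J$. That pass cannot return, so the algorithm terminates or restarts after $\cO(8^J)$ iterations with this $L$. We find such a $J$ in each case. Note that a successful round at level $j$ increases $W$ by at most its gain times
\begin{equation}\label{price}
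8^j/e_j=2^{14}\sqrt{L\xi_j}/w^2.
\end{equation}

(a) Consider the first pass. Condition (\ref{top}) holds once $8^J>C\min\{\sqrt{LD/\rh},\sqrt{L\Delta}/\rh\}$, and we assume this. If $\xi_J\ge m$, then $\delta_J=0$, and by Lemma \ref{lem:round}(b),(c) the first round can neither fail nor succeed. So $W=0$. If $\xi_J<m$, then by Lemma \ref{lem:round}(b) every level visited has $\xi_j\le\min\{64m,L\}$. Lemma \ref{lem:round}(c) and (\ref{price}) give
\[
W\le C\,\frac{\sqrt{L\min\{m,L\}}}{\rh^2}\,\big(\min\{\Gamma,\Delta\}+\eps\big)\le C\,\frac{\sqrt{Lm}\,\min\{\Gamma,\Delta\}}{\rh^2}+C.
\]
Hence the number of iterations with this $L$ is
\[
\cO\Big(\min\big\{\sqrt{LD/\rh},\sqrt{L\Delta}/\rh\big\}+\sqrt{Lm}\,\min\{\Gamma,\Delta\}/\rh^2+1\Big).
\]
Summing over $L=L_0,2L_0,\dots<2M$ proves (a).

(b) Consider the second pass. Put $\tau:=2^{-11}w$ and $r_j:=2\tau/\xi_j$. Then
\[
r_{j+1}=64r_j,\qquad e_j=128\,\tau r_j,\qquad 8^j/e_j\le C\sqrt{L/(\tau^3r_{j+1})}.
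\]
Assume $8^J>2\sqrt{LD/\tau}$. Then $r_J>8D$, and (\ref{top}) holds. We first observe that
\begin{equation}\label{good}
\mbox{if $\omega(t)<\tau t$ for some $t\in[r_i,r_{i+1}]$ with $t\le D$, then $\delta_i\le e_i$.}
\end{equation}
Indeed, for all $s\le D$ we have $\omega(s)\le\omega(t)(1+s^2/t^2)\le\tau r_{i+1}+\xi_is^2/2$.

Let $g_j$ be the total gain of the successful rounds at level $j$, and write $r:=r_{j+1}$. We claim that
\begin{equation}\label{claim}
(g_j-4\eps)\sqrt{M/(\tau^3r)}\le C\,\cN_\omega(\tau).
\end{equation}
By Lemma \ref{lem:round}(c), $g_j-4\eps\le2\omega(D)$. There are three cases.
\begin{itemize}
\item Suppose $r\ge D$. The left side of (\ref{claim}) is at most $2\omega(D)\sqrt{M/(\tau^3D)}$. Either $[D,D]$ is a $\tau$-band, or this quantity is at most $2\sqrt{MD/\tau}$.
\item Suppose $r<D$ and $[r,D]$ is a $\tau$-band. Then (\ref{claim}) follows from (\ref{def:N}).
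\item Otherwise, let $R$ be the infimum of the points $t\in[r,D]$ with $\omega(t)<\tau t$, and choose such a point $t\le2R$. It lies in $[r_i,r_{i+1})$ for some $i$ with $j<i\le J$. Level $j$ is reached only after a failure at level $i$. So (\ref{good}) and Lemma \ref{lem:trap} give $g_j\le4e_i\le1024\,\tau R$. If $R=r$, the left side of (\ref{claim}) is at most $C\sqrt{MD/\tau}$. If $R>r$, then $[r,R]$ is a $\tau$-band by continuity, and $g_j\le1024\,\omega(R)$.
\end{itemize}
This proves (\ref{claim}). Since $\sum_j4\eps\,8^j/e_j\le C\rh^2/w^2$, we obtain
\[
W\le\sum_{j=0}^J\frac{8^jg_j}{e_j}\le B(J):=C(J+1)\sqrt{\frac LM}\;\cN_\omega\Big(\frac{2^{-14}\rh}{J+2}\Big)+C(J+2)^2 .
\]
We take $C\ge2$ here, so that $8^J>B(J)$ implies our assumption on $J$. Let $J^*$ be the least $J$ with $8^J>B(J)$. From (\ref{def:N}), $\cN_\omega(\tau)\le C(MD/\tau)^2$ for $\tau\le MD$, so $J^*\le C\Lambda$. By the minimality of $J^*$ and the monotonicity of $\cN_\omega$,
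\[
8^{J^*}\le C\Lambda\sqrt{L/M}\;\cN_\omega\big(\rh/(C\Lambda)\big)+C\Lambda^2 .
\]
Summing over $L$ proves (b).
\end{proof}

\section{Lower Complexity Bounds for Problem (\ref{CNO})}\label{sec:lower}

We now show that both terms in (\ref{def:N}) are necessary. A differentiable $\Phi:\R^d\to\R$ is a \emph{chain of length $k$} if there are $\eta>0$ and indices $1\le i_1<\dots<i_k\le d$ with the following property. For each $j$ and each $z$ in
\[
Z_j:=\{z\ ;\ |z_i|<\eta\mbox{ for all }i\ge i_j\},
\]
we have $\Phi(z)=\Phi(\Pi_jz)$, where $\Pi_j$ sets the coordinates after the $i_j$-th to zero. The following standard lemma is proved in the appendix.

\begin{lemma}\label{lem:rot}
Let $\Phi$ be a chain of length $k$, let $R_1>0$, and let $n$ be large enough. For every randomized algorithm querying segments in $\{u\in\R^n\,;\,\|u\|\le R_1\}$, there is $U\in\R^{n\times d}$ with orthonormal columns such that the following holds. When the algorithm is run on $\Phi(U^T\cdot)$, with probability at least $1/2$, every point $u$ of its first $k$ segments has $U^Tu\in Z_k$.
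\end{lemma}

If $[r,R]$ is a $\tau$-band, the definition of a modulus gives
\begin{equation}\label{minorant}
\omega(t)\ge\max\big\{\tau\min\{t,t^2/r\},\ \omega(R)t^2/R^2\big\},\qquad 0\le t\le R.
\end{equation}
So it suffices to build one family of chains. Each is the sum of a function with bounded gradient, a function with small curvature, and a convex function.

Fix a smooth non-decreasing $\zeta$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, and let $\psi(s):=\int_0^s\zeta$. Then $s_+-1\le\psi(s)\le s_+$, where $s_+:=\max\{s,0\}$. Let $N,P\ge1$ be integers and $H:=\sum_{i=1}^N1/i$. For $0\le j<i\le N$ put $p_{ji}:=(H(i-j))^{-1/2}$. For $a,b\in\R^N$, define $\chi_1:=1$ and
\begin{align*}
\chi_i(b)&:=\zeta\Big(\sum_{k\ge i-1}\psi(b_k)^2\Big),&&2\le i\le N,\\
q_j(a,b)&:=7j+\sum_{i>j}p_{ji}^2\,\psi\Big(\frac{a_i}{p_{ji}}+3\chi_i(b)\Big),&&0\le j\le N-1,\\
T(a,b)&:=-\log\sum_{j=0}^{N-1}e^{-q_j(a,b)}.
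\end{align*}
The function $T$ measures progress through a block of $N$ coordinates. It ignores a small $a_i$ until the switch $\chi_i$ turns on. Now take $P$ blocks, $a=(a^1,\dots,a^P)$ and $b=(b^1,\dots,b^P)$, and put
\[
s_1:=10N,\qquad s_l:=10N\zeta(b^{l-1}_N/N)\quad(l\ge2),\qquad c_l:=s_l-T(a^l,b^l)-1 .
\]
Define $F:=F_1+F_2+F_3$, where
\[
F_1:=\Big(1+\sum_{l=1}^P(c_l)_+^2\Big)^{1/2},\qquad F_2:=-\sum_{l=1}^Ps_l,\qquad F_3:=\frac12\sum_{l,i}\Big(-a^l_i-\frac1N\Big)_+^2 .
\]
We order the pairs $(l,i)$ lexicographically. The next lemma is also proved in the appendix.

\begin{lemma}\label{lem:F}
There is a universal constant $C_0\ge1$ for which the following hold.
\begin{itemize}
\item[(a)] $\|\nabla F_1\|\le C_0$; $\nabla F_1$ and $\nabla F$ are $C_0$-Lipschitz; $\nabla F_2$ is $(C_0/N)$-Lipschitz; $F_3$ is convex; and all partial derivatives of $F$ are non-positive.
\item[(b)] Suppose that the entries of $a$ after $(l,i)$, and the entries of $b$ from $(l,i)$ on, have absolute value at most $1/(4N)$. Then setting them to zero does not change $F$.
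\item[(c)] If $x\in\R^{NP}$ and $x^P_N<N$, then $\|\nabla F(x,x)\|\ge1/(3H)$.
\item[(d)] For all $x\in\R^{NP}$, $\ -\langle\nabla F(x,x),(x,x)\rangle\le C_0HN\sqrt P\,\|\nabla F(x,x)\|$.
\end{itemize}
\end{lemma}

Next, we lengthen the chain by a factor $K\ge1$ using convex terms only. Let $d:=3KNP$, and split $z\in\R^d$ into consecutive groups $z^{l,i}\in\R^{3K}$. Define $Ez:=(a,b)$, where $a^l_i$ and $b^l_i$ are $K^{-1/2}$ times the sums of the first $K$ and of the last $K$ entries of $z^{l,i}$. The rows of $E$ are orthonormal. Put
\[
\rho_1:=\frac1{31H},\qquad R_1:=8C_0HN\sqrt P,\qquad\beta:=768C_0,\qquad\eta:=\frac{\rho_1}{\beta Kd},
\]
and, with $\kappa(t):=\frac12(|t|-2\eta)_+^2$,
\[
\Phi(z):=F(Ez)+Q(z),\qquad Q(z):=\beta K^2\sum_{l,i}\sum_{s=1}^{3K-1}\kappa(z^{l,i}_s-z^{l,i}_{s+1}).
\]

\begin{lemma}\label{lem:Phi}
There is a universal constant $C_1\ge1$ for which the following hold.
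\begin{itemize}
\item[(a)] $\nabla\Phi$ is $C_1K^2$-Lipschitz, and $\ell_\Phi(z';z)-\Phi(z')\le C_1(\min\{t,t^2\}+t^2/N)$ whenever $\|z'-z\|\le t$.
\item[(b)] $\Phi$ is a chain of length $k=KNP$.
\item[(c)] Let $f=\Phi(U^T\cdot)$ with $U^TU=I$, and let $h$ be the indicator of $\{\|u\|\le R_1\}$. No $\rho_1$-approximate solution $(u,\hat v)$ has $U^Tu\in Z_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma \ref{lem:F}(a), since $Q$ is convex and $\nabla Q$ is $4\beta K^2$-Lipschitz. For (b), let $i_1<\dots<i_k$ be the middle $K$ positions of all the groups. On $Z_j$, the terms of $Q$ that involve a coordinate after the $i_j$-th vanish. Also, Lemma \ref{lem:F}(b) applies at the group containing $i_j$, because $\sqrt K\eta\le1/(4N)$.

(c) Suppose that there is such a solution, and put $z:=U^Tu$. Then $\hat v=U\nabla\Phi(z)+\nu u$, where $\nu\ge0$ and $\nu(R_1-\|u\|)=0$. Let $v:=U^T\hat v=\nabla\Phi(z)+\nu z$ and $g:=\|\nabla F(Ez)\|$. Taking the inner product of $\hat v$ with $u$, and using $\langle\nabla Q(z),z\rangle\ge0$, we get
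\begin{equation}\label{radial}
\nu R_1^2\le\rho_1R_1-\langle\nabla F(Ez),Ez\rangle .
\end{equation}
The entries of $\nabla Q$ add up to zero in each group. Sum the entries of $v$ in each group and divide by $\sqrt K$. Since the partial derivatives of $F$ all have the same sign, this yields
\begin{equation}\label{gbound}
g\le\|\nabla_aF(Ez)+\nabla_bF(Ez)\|\le\sqrt3\,\|v-\nu z\|\le2(\rho_1+\nu R_1).
\end{equation}

Let $\bar z$ be obtained by replacing each entry of $z$ by the mean of its group, and let $\tilde z:=z-\bar z$. Then $E\bar z=(x,x)$ for some $x$. If $t$ runs over the differences that appear in $Q$, then $\|\tilde z\|^2\le9K^2\sum t^2$ by the Cauchy--Schwarz inequality, and $\kappa'(t)t\ge t^2/2-2\eta^2$. Since $\langle z,\tilde z\rangle\ge0$, the inner product of $v$ with $\tilde z$ gives
\[
\frac{\beta}{18}\|\tilde z\|^2-2\beta K^2d\eta^2\le\langle\nabla Q(z),\tilde z\rangle\le(g+\rho_1)\|\tilde z\|.
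\]
Therefore
\begin{equation}\label{dev}
\|Ez-(x,x)\|\le\|\tilde z\|\le\frac{18(g+\rho_1)}{\beta}+6K\sqrt d\,\eta\le\frac{g+\rho_1}{32C_0}.
\end{equation}

We have $\|(x,x)\|\le R_1$ and $g\le\|\nabla F_1(0)\|+C_0R_1\le2C_0R_1$. So Lemma \ref{lem:F}(a),(d) and (\ref{dev}) give
\begin{align*}
-\langle\nabla F(Ez),Ez\rangle&\le-\langle\nabla F(x,x),(x,x)\rangle+3C_0R_1\|\tilde z\|\\
&\le\frac{R_1}{8}\,(g+C_0\|\tilde z\|)+3C_0R_1\|\tilde z\|\ \le\ R_1\Big(\frac g4+\frac{\rho_1}{8}\Big).
\end{align*}
By (\ref{radial}), $\nu R_1\le9\rho_1/8+g/4$, and then $g\le9\rho_1$ by (\ref{gbound}). Now (\ref{dev}) shows that $\|\nabla F(x,x)\|\le10\rho_1<1/(3H)$. Since $z\in Z_k$, it also shows that $x^P_N\le1/4+\rho_1<N$. This contradicts Lemma \ref{lem:F}(c).
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\omega$ be a modulus, and put $C_2:=1984\,C_0C_1$.
\begin{itemize}
\item[(a)] $\cC_\omega(\rh)\ge\sqrt{MD/(104\rh)}$.
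\item[(b)] Let $[r,R]$ be a $\tau$-band with $\omega(r)=\tau r$. Let $N:=\lceil\tau R^2/(r\,\omega(R))\rceil$ and $H:=\sum_{i=1}^N1/i$. If $\tau\ge C_2H^2\rh$, then
\[
\cC_\omega(\rh)\ge\frac12\,\frac{\omega(R)}{\tau r}\sqrt{\frac{Mr}{\tau}} .
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) This is the classical convex bound. Let $k:=\lfloor\sqrt{MD/(104\rh)}\rfloor$. We show that $\cC_\omega(\rh)>k$, which is trivial if $k=0$. Otherwise, take $\eta=1/(8k)$ in the definition of $\kappa$, and let $\Phi_0(z):=\sum_{s=1}^k\kappa(z_{s-1}-z_s)$ on $\R^k$, with $z_0:=1$. This is a convex chain of length $k$ with $4$-Lipschitz gradient. It vanishes at $(1,\dots,1)$, and by Jensen's inequality it is at least $1/(6k)$ on $Z_k$.

By convexity, on the ball of radius $\sqrt k$, an approximate solution $(u,\hat v)$ for $\Phi_0(U^T\cdot)$ with $U^Tu\in Z_k$ has $\|\hat v\|\ge1/(12k^{3/2})$. Let $\mu:=D/(2\sqrt k)$ and $f(u):=\frac14M\mu^2\Phi_0(U^Tu/\mu)$, on the ball of radius $D/2$. This scaling turns the bound into $\|\hat v\|\ge MD/(96k^2)>\rh$. Lemma \ref{lem:rot} completes the proof.

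(b) Since $\tau R\le\omega(R)\le\omega(r)R^2/r^2$, the number $\tau R^2/(r\,\omega(R))$ lies in $[1,R/r]$. Hence
\begin{equation}\label{Nbound}
N\le\frac{2\tau R^2}{r\,\omega(R)}\le\frac{2R}{r}\le\frac{MD}{\tau}.
\end{equation}
Let $P:=\lfloor(2R/(Nr))^2\rfloor\ge1$, $K:=\lfloor\sqrt{Mr/\tau}\rfloor\ge1$ and $\mu:=r/(32C_0H)$. Let
\[
f(u):=\frac{\tau\mu^2}{2C_1r}\,\Phi(U^Tu/\mu),
\]
and let $h$ be the indicator of the ball of radius $\mu R_1$. The diameter of this ball is $rN\sqrt P/2\le R$. By Lemma \ref{lem:Phi}(a), $\nabla f$ is $M$-Lipschitz. By the same lemma and (\ref{minorant}), for $t\le R$,
\[
\omega_f(t)\le\frac{\tau}{2r}\Big(\min\{\mu t,t^2\}+\frac{t^2}{N}\Big)\le\omega(t).
\]
For $t>R$ we have $\omega_f(t)=\omega_f(R)\le\omega(t)$. So the instance belongs to the class.

The scaling multiplies residuals by $\tau\mu/(2C_1r)$, and so turns $\rho_1$ into $\tau/(C_2H^2)\ge\rh$. Lemmas \ref{lem:rot} and \ref{lem:Phi} now give $\cC_\omega(\rh)>KNP$. Finally, $K\ge\frac12\sqrt{Mr/\tau}$, and $NP\ge2R^2/(Nr^2)\ge\omega(R)/(\tau r)$ by (\ref{Nbound}).
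\end{proof}

Combining the two sections gives the main result.

\begin{theorem}\label{thm:main}
Let $0<\rh\le MD$ and $\Lambda=\log(2+MD/\rh)$.
\begin{itemize}
\item[(a)] If $\omega(r)=\min\{mr^2/2,\Gamma\}$, where $0\le m\le M$ and $0\le\Gamma\le mD^2/2$, then
\[
\cC_\omega(\rh)=\Theta\left(\sqrt{\frac{MD}{\rh}}+\frac{\sqrt{Mm}\;\Gamma}{\rh^2}\right).
\]
\item[(b)] For every modulus $\omega$,
\[
c\,\cN_\omega(C\Lambda^2\rh)\ \le\ \cC_\omega(\rh)\ \le\ C\Lambda\,\cN_\omega\Big(\frac{\rh}{C\Lambda}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} with $L_0=M$, since an iteration makes at most two oracle calls and $\Lambda\le C\sqrt{MD/\rh}$. The first term of each lower bound is Proposition \ref{prop:lower}(a).

(a) Let $\tau:=C_2\rh$. If $m\Gamma\ge2\tau^2$, then $[2\tau/m,\sqrt{2\Gamma/m}\,]$ is a $\tau$-band to which Proposition \ref{prop:lower}(b) applies with $N=H=1$. This gives $\cC_\omega(\rh)\ge c\sqrt{Mm}\,\Gamma/\rh^2$. If $0<m\Gamma<2\tau^2$, then $\Gamma\le(2\tau^2/m)^{3/4}(mD^2/2)^{1/4}$, so the second term is at most $C\sqrt{MD/\rh}$. If $m\Gamma=0$, the second term vanishes.

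(b) Let $\tau:=4C_2\Lambda^2\rh$, and let $[r,R]$ be a $\tau$-band. Extending the band to the left increases its value in (\ref{def:N}), so by continuity we may assume $\omega(r)=\tau r$. By (\ref{Nbound}), $H\le1+\log N\le2\Lambda$. Hence Proposition \ref{prop:lower}(b) applies.
\end{proof}

\begin{remark}
By part (a), the convex complexity is attainable on this class if and only if $\sqrt m\,\Gamma=\cO(\rh^{3/2}\sqrt D)$. Taking $\Gamma=mD^2/2$ shows that the leading term $\sqrt M\,m^{3/2}D^2/\rh^2$ in \cite{LM} is optimal, even for randomized algorithms.
\end{remark}

\begin{remark}
Part (b) gives a continuum of rates. For $\omega(r)=\min\{Mr^2/2,Br^q\}$ with $q\ne1$, the supremum in (\ref{def:N}) is of order
\[
\frac M\tau\Big(\frac B\tau\Big)^{\frac1{1-q}}\quad\mbox{if }0\le q<1,\qquad\qquad
\frac{\sqrt M\,BD^q}{\tau^{3/2}}\Big(\frac B\tau\Big)^{\frac1{2(q-1)}}\quad\mbox{if }1<q\le2,
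\]
as long as $2\tau/M\le(\tau/B)^{1/(q-1)}\le D$. Part (b) also shows that the costs of separate bands do not multiply. If a nearly convex range of distances separates small ripples from large-scale nonconvexity, then only the more expensive of the two matters.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The cost of nonconvexity is added to the convex complexity, and it is determined by the sizes of the violations of convexity and the distances at which they occur. SCALE-FISTA adapts to these quantities without estimating them. Two logarithmic questions remain open. One is the gap in Theorem \ref{thm:main}(b). The other concerns oracles that answer at single points only: our lower bounds still apply to them, but the line search multiplies our upper bounds by $\cO(\Lambda)$ when $f$ is nonconvex. We have not optimized the constants, and we make no claim about practical performance.

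\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{AZ} Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.

\bibitem{ACD} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.

\bibitem{AT} A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.}, 16, 2006.

\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2, 2009.

\bibitem{CS} P. Cannarsa and C. Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I and II. arXiv:1710.11606 and arXiv:1711.00841.

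\bibitem{DGN} O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 146, 2014.

\bibitem{Ek} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47, 1974.

\bibitem{GL} S. Ghadimi and G. Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. \emph{Math. Program.}, 156, 2016.

\bibitem{HSS} O. Hinder, A. Sidford and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. \emph{COLT}, 2020.

\bibitem{Kong} W. Kong. Complexity-optimal and parameter-free first-order methods for finding stationary points of composite optimization problems. arXiv:2205.13055.

\bibitem{KMM} W. Kong, J. G. Melo and R. D. C. Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. \emph{SIAM J. Optim.}, 29, 2019.

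\bibitem{Kor} G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.

\bibitem{LOZ} G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.

\bibitem{LM} J. Liang and R. D. C. Monteiro. A doubly accelerated inexact proximal point method for nonconvex composite optimization problems. arXiv:1811.11378.

\bibitem{LMS} J. Liang, R. D. C. Monteiro and C.-K. Sim. A FISTA-type accelerated gradient algorithm for solving smooth nonconvex composite optimization problems. \emph{Comput. Optim. Appl.}, 79, 2021.

\bibitem{MR} D. Mart\'inez-Rubio. Smooth quasar-convex optimization with constraints. arXiv preprint, 2025.

\bibitem{NGGD} Y. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky. Primal--dual accelerated gradient methods with small-dimensional relaxation oracle. \emph{Optim. Methods Softw.}, 36, 2021.

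\bibitem{Sim} C.-K. Sim. A FISTA-type first order algorithm on composite optimization problems that is adaptable to the convex situation. arXiv preprint, 2020.

\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

\bibitem{ZG} D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. \emph{ICML}, 2019.

\end{thebibliography}

\appendix
\section{Appendix}

{\bf Proof of Lemma \ref{lem:acg}}: We first show that $(y_k,\bar h_k)$ is a convex combination of the pairs $(z_s,h(z_s))$, $0\le s\le k$, in which the last pair has weight at least $\alpha_{k+1}$. This holds for $k=0$. Assume it for $k-1$. Moving a fraction $t$ of the way to $(z_{k-1},h(z_{k-1}))$ does not reduce the weight of that pair, which therefore remains at least $\alpha_k$. Step $k2$ then transfers weight $\alpha_k\ge\alpha_{k+1}$ from it to $(z_k,h(z_k))$. This proves the claim. In particular, all points lie in $\dom h$ and $h(y_k)\le\bar h_k$.

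Put $a_k:=k/(6L)$ and $A_k:=k(k+1)/(12L)$. Then
\[
A_k=A_{k-1}+a_k,\qquad A_k\alpha_k=a_k,\qquad A_{k-1}=\frac{k-1}{2}\,a_k,\qquad 3LA_k\alpha_k^2\le1 .
\]
Let $V_k:=g(y_k)+\bar h_k$ and $\gamma_k:=\ell_g(\cdot\,;\tx_k)+h$. The gradient of $g-f$ is $2L$-Lipschitz, so (\ref{test}) gives $g(y_k)\le\ell_g(y_k;\tx_k)+\frac{3L}{2}\|y_k-\tx_k\|^2$. Using this and then the definition of $z_k$, we get for $u\in\dom h$
\begin{align*}
A_kV_k&\le A_k\varphi(t)+a_k[\gamma_k(z_k)-\gamma_k(z_{k-1})]+\tfrac12\|z_k-z_{k-1}\|^2\\
&\le A_k\varphi(t)+a_k[\gamma_k(u)-\gamma_k(z_{k-1})]+\tfrac12\|u-z_{k-1}\|^2-\tfrac12\|u-z_k\|^2 .
\end{align*}
Direct computation gives $\gamma_k(z_{k-1})=\varphi(t)+(1-t)\varphi'(t)$ and $\varphi(0)=V_{k-1}$. So by (\ref{ls}),
\[
A_k\varphi(t)-a_k\gamma_k(z_{k-1})=A_{k-1}\varphi(t)-a_k(1-t)\varphi'(t)\le A_{k-1}V_{k-1}+a_k\eps .
\]
Since $g-f$ is $\xi_i$-strongly convex, $\gamma_k(u)\le g(u)+h(u)+\delta_i$. We sum over $k\le k^*:=8^i$ and use $1/(2A_{k^*})\le6\xi_i$ to obtain
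\[
g(y_{k^*})+h(y_{k^*})\le g(u)+h(u)+6\xi_i\|u-x\|^2+\delta_i+\eps .
\]
The square root term in $g$ lies between $\theta\|\cdot-x\|$ and $\theta\|\cdot-x\|+\eps$. Therefore the output $y$ satisfies
\[
\phi(y)+\theta\|y-x\|+\frac{\xi_i}2\|y-x\|^2\le\min\big\{\phi(x),\ \phi(u)+\theta\|u-x\|+7\xi_i\|u-x\|^2+\delta_i+2\eps\big\},
\]
which implies (\ref{acg1}) and (\ref{acg2}). \qed

\vspace{10pt}

{\bf Proof of Lemma \ref{lem:rot}}: Draw $U$ uniformly at random, and put $i_0:=0$. Consider the run in which the $j$-th call is answered using $\Phi(\Pi_jU^T\cdot)$. In this run, the $j$-th segment depends only on the random seed and the first $i_{j-1}$ columns of $U$. Given these, each later column $U_i$ is uniform on the unit sphere of a subspace of dimension at least $n-d$. For an end point $u$ of the segment, Chebyshev's inequality gives
\[
\mathrm{Prob}\big(|\langle U_i,u\rangle|\ge\eta\big)\le\frac{R_1^2}{\eta^2(n-d)} .
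\]
Let $n\ge d+4kdR_1^2/\eta^2$. By a union bound, with probability at least $1/2$, $U^T$ maps both end points of the $j$-th segment into $Z_j$ for every $j\le k$. As $Z_j$ is open and convex, all answers then agree with those for $\Phi(U^T\cdot)$, and the run coincides with the true one. Since $Z_j\subseteq Z_k$, averaging over $U$ completes the proof. \qed

\vspace{10pt}

{\bf Proof of Lemma \ref{lem:F}}: Let $p_j\in\R^N$ have entries $p_{ji}$ for $i>j$ and zero otherwise. Then $\|p_j\|\le1$ and $1/N\le p_{ji}\le1$ for $i>j$. The bounds on $\psi$ give
\begin{equation}\label{qj}
-1\le q_j(a,b)-7j-\langle p_j,a_+\rangle\le3 .
\end{equation}
Put $\lambda_j:=e^{T-q_j}$. Then $\sum_j\lambda_j=1$ and $\nabla T=\sum_j\lambda_j\nabla q_j$. Since $q_j\ge7j$, we have $-1<T\le\min_jq_j$. Finally, put $\pi_l:=(c_l)_+/F_1$ and $T_l:=T(a^l,b^l)$. Then $\|\pi\|\le1$ and
\begin{equation}\label{gradF}
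-\nabla F=\sum_l\pi_l\nabla T_l+\sum_l(1-\pi_l)\nabla s_l-\nabla F_3 .
\end{equation}
Each of the three terms on the right is a vector with non-negative entries.

(a) The sign of $\nabla F$ follows from (\ref{gradF}), and the claims about $F_2$ and $F_3$ are clear. Call a smooth function \emph{tame} if the norms of its gradient and Hessian are bounded by a universal constant. Each $s_l$ is tame.

The derivatives of $\chi_i$ vanish unless $\sum_{k\ge i-1}\psi(b_k)^2\le1$. There, this sum has gradient of norm at most $2$ and a bounded diagonal Hessian. So $\chi_i$ is tame. With $\psi'$ and $\psi''$ evaluated at $a_i/p_{ji}+3\chi_i$, the first and second derivatives of $q_j$ in a direction $(\dot a,\dot b)$ are
\begin{gather*}
\sum_{i>j}\psi'\,\big(p_{ji}\dot a_i+3p_{ji}^2\langle\nabla\chi_i,\dot b\rangle\big),\\
\sum_{i>j}\Big[\psi''\,\big(\dot a_i+3p_{ji}\langle\nabla\chi_i,\dot b\rangle\big)^2+3p_{ji}^2\psi'\,\langle\dot b,\nabla^2\chi_i\,\dot b\rangle\Big].
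\end{gather*}
Since $\|p_j\|\le1$, $q_j$ is tame. So is $T$, because
\[
\nabla^2T=\sum_j\lambda_j\big(\nabla^2q_j-\nabla q_j\nabla q_j^{\top}\big)+\nabla T\,\nabla T^{\top}.
\]

Thus each $c_l$ is tame, and each block of variables enters at most two of the $c_l$. It follows that the Jacobian of $(c_1,\dots,c_P)$ has bounded operator norm, and that $\sum_l\pi'_l\nabla c_l$ is $C$-Lipschitz for any fixed $\pi'\in[0,1]^P$. Also, $\pi$ is a $1$-Lipschitz function of $(c_1,\dots,c_P)$. Hence $\nabla F_1=\sum_l\pi_l\nabla c_l$ is bounded and Lipschitz with universal constants. As $\nabla F_3$ is $1$-Lipschitz, (a) follows.

(b) The following hold both before and after the entries are set to zero. For $l'>l$ we have $s_{l'}=0$, so $c_{l'}<0$. In block $l$ we have $\psi(b^l_k)=0$ for $k\ge i$. Hence, for $i'>i$, $\chi_{i'}=0$ and $\psi(a^l_{i'}/p_{ji'})=0$. The terms of $F_3$ involving the small entries vanish too. So these entries do not affect $F$.

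(c) We first show that, for every $x$,
\begin{equation}\label{pibound}
\|\nabla F(x,x)\|\ge\|\pi\|/(2H).
\end{equation}
Fix a block $l$ and drop its superscript. Let $k\in\{1,\dots,N\}$ be the largest index such that $k=1$ or $x_{k-1}\ge2$. Then $\chi_i=1$ for $i\le k$, and $x_i<2$ for $k\le i\le N-1$. If $k\le j\le N-1$, then $p_{ji}\ge p_{k-1,i}$ for $i>j$, so (\ref{qj}) gives
\[
q_j-q_{k-1}\ge7(j-k+1)-\sum_{i=k}^j(x_i)_+-4\ge5(j-k+1)-4 .
\]
Consequently $\sum_{j\ge k}\lambda_j\le\lambda_{k-1}$, and so $\sum_{j<k}\lambda_j\ge1/2$.

Let $j<i\le k$. If $x_i\ge-2p_{ji}$, then $\psi'(x_i/p_{ji}+3)=1$. Otherwise $(-x_i-1/N)_+\ge p_{ji}$. Therefore
\[
-\frac{\partial F}{\partial a_i}=\pi_l\sum_{j<i}\lambda_jp_{ji}\,\psi'\Big(\frac{x_i}{p_{ji}}+3\Big)+\Big(-x_i-\frac1N\Big)_+\ \ge\ \pi_l\sum_{j<i}\lambda_jp_{ji}.
\]
Let $y_i:=(H(k+1-i))^{-1/2}$ for $i\le k$, and $y_i:=0$ otherwise, so that $\|y\|\le1$. For $j<k$, the arithmetic--geometric mean inequality gives
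\[
\langle p_j,y\rangle=\frac1H\sum_{i=j+1}^k\frac1{\sqrt{(i-j)(k+1-i)}}\ge\frac{2(k-j)}{H(k-j+1)}\ge\frac1H .
\]
Hence $\|\nabla_{a^l}F\|\ge\pi_l/(2H)$. Summing squares over $l$ proves (\ref{pibound}).

Now let $l$ be the first block with $x^l_N<N$. Then $s_l=10N$, and $T_l\le q_{N-1}\le8N$ by (\ref{qj}). So $c_l\ge1$ and $\|\pi\|\ge1/\sqrt2$. With (\ref{pibound}), this proves (c).

(d) We take the inner product of each term of (\ref{gradF}) with $(x,x)$. The third term contributes a non-positive amount. The second is supported on fewer than $P$ coordinates, at which $(x,x)$ has entries in $[0,N]$. Its norm is at most $\|\nabla F\|$, so it contributes at most $N\sqrt P\,\|\nabla F\|$.

For the first term, consider a block with $\pi_l>0$, so that $T_l<10N$. The partial derivative $\partial\chi_i/\partial b_k$ vanishes unless $0<x^l_k<2$. Hence $\langle\nabla\chi_i,x^l\rangle\le C\sqrt N$, and by (\ref{qj}),
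\[
\langle\nabla q_j,(x^l,x^l)\rangle\le\langle p_j,x^l_+\rangle+C\sqrt N\le q_j+C\sqrt N .
\]
Moreover, $\sum_j\lambda_jq_j=T_l-\sum_j\lambda_j\log\lambda_j\le10N+\log N$. So the first term contributes at most
\[
CN\sum_l\pi_l\le CN\sqrt P\,\|\pi\|\le CHN\sqrt P\,\|\nabla F\|,
\]
by (\ref{pibound}). Enlarging $C_0$ if necessary, we obtain (d). \qed

\end{document}
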